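\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Optimal A Priori Certificates for\\ Probably Approximately Correct Nash Equilibrium Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noncooperative games in which the agents guard against the worst of $M$ sampled scenarios, and ask how likely an equilibrium is to survive one more scenario. Fele and Margellos bounded this risk \emph{a priori}, for non-degenerate games, by a quantity that grows with the total number of decision variables. For $\mu$-strongly monotone games with a convex $L$-Lipschitz uncertain cost we give a certificate free of the dimension. With confidence $1-\beta$, the probability that a new scenario lets some agent gain more than $\alpha$ by deviating is at most of order $(\kappa\sqrt{\ln(1/\beta)}+\ln(1/\beta))/M$, where $\kappa=L^2/(\mu\alpha)$. We prove a matching lower bound. In particular, the additive rate $(\kappa+\ln(1/\beta))/M$, familiar from compression and margin theory, is false for convex costs. For $\alpha=0$ we determine the exact worst-case tail of the risk over all monotone games of a given rank, degenerate or not. The results are applied to an electric vehicle charging game.
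\end{abstract}

\section{Introduction}

Monotone games are a standard model for self-interested agents who share a resource, such as a power grid or a communication channel, and their Nash equilibria (NE) can be computed by decentralized schemes \cite{FP,SFPP}. When costs are uncertain, the agents may plan for the worst case over an uncertainty set \cite{AB}. If only data are available, the scenario approach \cite{CC06,CG08} replaces that set by $M$ samples. The equilibrium is then random, and one wants a certificate that it will still be an equilibrium when a further sample arrives.

Fele and Margellos \cite{FM} obtained such certificates for $N$ agents with $n$ variables each; Paccagnan and Campi \cite{PC} proved related results for variational inequalities (VI). The \emph{a posteriori} certificate of \cite{FM} depends on the size of a compression set, that is, of a subsample that reproduces the equilibrium. The \emph{a priori} certificate replaces this size by $(n+1)N$ under a non-degeneracy assumption. Compression bounds have since been sharpened and freed from non-degeneracy \cite{CG23,GC25}, and the resulting \emph{a posteriori} confidence curve is tight \cite{PT,Cal2}. The exact \emph{a priori} binomial tail is known for convex programs \cite{CG08} and for non-degenerate decision rules \cite{CG18,Cal1}. Calafiore \cite{Cal2} showed that it can fail for degenerate rules of bounded compression size. None of these results is informative when every sample is needed to reproduce the equilibrium, as may happen in large games.

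Bounds that do not involve the dimension are available under linear structure, if small violations are tolerated. Lauer \cite{Lauer} derives them by uniform convergence for constraints assembled from finitely many inner products. Hanneke and Kontorovich \cite{HK} prove the sharp rate $(\kappa+\ln(1/\beta))/M$ for the hard-margin support vector machine, where $\kappa$ is the squared ratio of radius to margin and $1-\beta$ is the confidence. The games of \cite{FM} have general convex uncertain costs, for which dimension-free uniform convergence fails \cite{SSSS,Feldman}, and they need not have a potential.

In this paper we determine the best possible \emph{a priori} certificates for these games. The contributions are the following.

1) For strongly monotone games we bound the probability that a new scenario creates an incentive to deviate larger than $\alpha$. The bound is of order $(\kappa\sqrt{\ln(1/\beta)}+\ln(1/\beta))/M$, and involves neither $n$, nor $N$, nor a compression set (Theorem~\ref{thm:free}). Under a hazard rate condition it also bounds the exact risk studied in \cite{FM} (Corollary~\ref{cor:hazard}). The proof follows the deletion-counting and entropy scheme of \cite{HK}. That scheme uses linearity to separate two conditional means. We work with convexity and monotonicity alone, and this leads to a different rate.

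2) We show that this rate is optimal up to an absolute constant, jointly in $\kappa$, $\beta$ and $M$, whichever NE is selected (Theorem~\ref{thm:lower}). Thus complexity and confidence do not simply add, as they do in compression bounds and in \cite{HK}.

3) For zero tolerance and merely monotone games we prove the exact binomial tail, without non-degeneracy (Theorem~\ref{thm:exact}). The quantity $(n+1)N$ is replaced by $r+1$, where $r\le nN$ is a local version of the support rank of \cite{SFM}. For aggregative uncertain costs $r\le n$. A bound of this kind was conjectured in \cite{FM} for a charging game, and proved in \cite{PFM} for cooperative programs.

As in \cite{FM}, the uncertain term is common to all agents and there are no coupling constraints.

Section~\ref{sec:game} describes the game and states the results. Section~\ref{sec:vi} establishes the properties of its equilibria that we need. The certificates are proved in Section~\ref{sec:proofs} and their tightness in Section~\ref{sec:tight}. Section~\ref{sec:ev} treats the charging game, and Section~\ref{sec:end} concludes.

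\section{Scenario based game and its certificates}\label{sec:game}

\subsection{Set-up}

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\X_i\subset\RR^n$. We write $x=(x_i,x_{-i})\in\X=\prod_i\X_i$. The scenarios $\theta_1,\dots,\theta_M$ are drawn independently from an unknown probability measure $\PP$ on $\Theta$. Agent $i$ minimizes
\[
J_i(x)=f_i(x)+G(x),\qquad G(x)=\max_{1\le m\le M}g(x,\theta_m).
\]
A point of $\X$ is a NE if no agent can lower its cost by changing its own strategy. Let $F(x)=(\nabla_{x_i}f_i(x))_{i=1}^N$. Norms are Euclidean and $[q]=\{1,\dots,q\}$. As usual in scenario theory, all events considered are assumed measurable.

\begin{assum}\label{as:basic}
(i) Each $\X_i$ is nonempty, compact and convex. (ii) The functions $f_i$ and $g(\cdot,\theta)$ are continuously differentiable near $\X$. (iii) On $\X$, the map $F$ is monotone and each $g(\cdot,\theta)$ is convex.
\end{assum}

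This covers the setting of \cite{FM}, where $F$ and $\nabla_x g$ have monotonicity constants $\chi^f,\chi^g$ with $\chi^f+\chi^g\ge0$. Indeed, moving $\chi^g\|x\|^2/2$ from $g$ to every $f_i$ gives (iii) and changes no $J_i$. The next assumption is used only for the dimension-free certificate.

\begin{assum}\label{as:strong}
There are a matrix $Q$ and constants $\mu,L>0$ such that, for all $x,x'\in\X$ and $\theta\in\Theta$,
\[
(F(x)-F(x'))^\top(x-x')\ge\mu\|Q(x-x')\|^2,\qquad |g(x,\theta)-g(x',\theta)|\le L\|Q(x-x')\|.
\]
\end{assum}

For $Q=I$ the first condition is strong monotonicity. The choice $Qx=\sum_i x_i$ allows aggregative games in which $F$ is not strongly monotone.

\begin{defn}[Variational equilibrium]
A point $x\in\X$ is a variational equilibrium (VE) if
\begin{equation}\label{eq:VE}
F(x)^\top(x'-x)+G(x')-G(x)\ge0\qquad\text{for all }x'\in\X.
\end{equation}
\end{defn}

The equilibria computed and certified in \cite{FM} are of this type; see Section~\ref{sec:vi}.

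\subsection{Problem statement}

Given a new scenario $\theta$, let $J_i^+(x)=f_i(x)+\max\{G(x),g(x,\theta)\}$. For a tolerance $\alpha\ge0$ define
\begin{align*}
V_\alpha(x)&=\PP\Big\{\theta:\ J_i^+(x)-\min_{x_i'\in\X_i}J_i^+(x_i',x_{-i})>\alpha\ \text{ for some }i\Big\},\\
W_\alpha(x)&=\PP\{\theta:\ g(x,\theta)>G(x)+\alpha\}.
\end{align*}
Thus $V_\alpha(x)$ is the probability that $x$ is not an $\alpha$-NE of the enlarged game, and $W_\alpha(x)$ is the probability that costs rise by more than $\alpha$. The two risks studied in \cite{FM} are $V_0$ and $W_0$. We seek bounds that hold with confidence $1-\beta$ for every $\PP$ and are known before sampling.

\begin{defn}[Rank]
Let $\Pi$ be the orthogonal projector onto the span of $\X-\X$. The rank $r$ of the game is the maximum, over $x\in\X$, of the dimension of the affine hull of $\{\Pi\nabla_x g(x,\theta):\theta\in\Theta\}$.
\end{defn}

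Always $r\le nN$. If $g$ depends on $x$ only through $\sum_i x_i$, then $r\le n$. If $g$ is affine in $\theta\in\RR^p$, then $r\le p$.

\subsection{Main results}

We first fix the equilibrium to be certified.

\begin{prop}\label{prop:VE}
Under Assumption~\ref{as:basic} the VE form a nonempty compact convex set. Every VE $x$ is a NE and satisfies $V_\alpha(x)\le W_\alpha(x)$ for all $\alpha\ge0$. If Assumption~\ref{as:strong} also holds, then $W_\alpha$ takes the same value at all VE.
\end{prop}

Let $x^*=\Phi(\theta_1,\dots,\theta_M)$ be the VE of least norm. Throughout,
\[
\ell=\ln(4/\beta).
\]

\subsubsection{Dimension-free certificate}

\begin{thm}\label{thm:free}
Let Assumptions~\ref{as:basic} and \ref{as:strong} hold. Fix $\alpha>0$ and $\beta\in(0,1)$, and put $\kappa=L^2/(\mu\alpha)$. With $\PP^M$-probability at least $1-\beta$, every VE $x$ satisfies
\begin{equation}\label{eq:free}
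V_\alpha(x)\le W_\alpha(x)\le\frac{40\kappa\sqrt\ell+8\ell}{M}.
\end{equation}
If every $g(\cdot,\theta)$ is affine, the same holds with $96\kappa$ in place of $40\kappa\sqrt\ell$.
\end{thm}

The size of the game enters only through $L^2/\mu$, and no Lipschitz constant of $F$ appears. The affine statement is the counterpart for games of the bound in \cite{HK}, and is included for comparison. For convex costs the factor $\sqrt\ell$ cannot be removed.

\begin{thm}\label{thm:lower}
Let $M\ge1$, $\beta\in(0,1/2)$ and $\kappa\ge26$, and put $L=1$, $\alpha=1/4$, $\mu=4/\kappa$. There are a game with smooth costs, satisfying Assumptions~\ref{as:basic} and \ref{as:strong} with $Q=I$, and a finitely supported $\PP$, such that every multisample gives a unique NE $x^*$ and
\[
\PP^M\left\{V_\alpha(x^*)\ge\min\Big\{\frac12,\ \frac{\kappa\sqrt\ell+\ell}{10^4M}\Big\}\right\}>\beta.
\]
\end{thm}

In this range of parameters, the number of scenarios needed to guarantee $V_\alpha\le\varepsilon<1/2$ is therefore $(\kappa\sqrt\ell+\ell)/\varepsilon$, up to absolute constants.

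A positive tolerance is necessary in Theorem~\ref{thm:free}. Take $\X_i=[0,1]$, $f_i=x_i^2/2$ and $g(x,\theta)=-x_\theta$, with $\theta$ uniform on $[N]$, so that $\mu=L=1$. At the VE the sampled agents share one unit equally and the others play $0$. Any unsampled $\theta$ makes agent $\theta$ deviate, so $V_0\ge1-M/N$. The tolerance can, however, be traded for regularity of $\PP$.

\begin{cor}\label{cor:hazard}
Let Assumptions~\ref{as:basic} and \ref{as:strong} hold. Suppose that, for some $\lambda>0$ and all $x\in\X$, $\gamma\in\RR$ and $a>0$,
\[
\PP\{g(x,\theta)>\gamma+a\}\ge e^{-\lambda a}\,\PP\{g(x,\theta)>\gamma\}.
\]
Then, with $\PP^M$-probability at least $1-\beta$, every VE satisfies $V_0(x)\le e\,(40\lambda L^2\sqrt\ell/\mu+8\ell)/M$.
\end{cor}

This follows from \eqref{eq:free}, since $W_0\le eW_{1/\lambda}$. The hypothesis holds, for example, if $g$ contains an independent additive exponential disturbance of mean $1/\lambda$.

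\begin{rem}
Suppose $F$ is merely monotone, $g(\cdot,\theta)$ is $L$-Lipschitz, and $\|x_i\|\le R$ on each $\X_i$. Adding $\alpha\|x_i\|^2/(2R^2)$ to $f_i$ changes every gain from deviating by at most $\alpha/2$. Theorem~\ref{thm:free} with tolerance $\alpha/2$ then shows that the VE of the regularized game obeys the bound \eqref{eq:free} on $V_\alpha$, measured with the original costs, with $\kappa=2L^2R^2/\alpha^2$.
\end{rem}

\subsubsection{Exact certificate}

\begin{thm}\label{thm:exact}
Let Assumption~\ref{as:basic} hold, let the game have rank $r$, and let $M>r$. For every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:exact}
\PP^M\{V_0(x^*)>\varepsilon\}\le\PP^M\{W_0(x^*)>\varepsilon\}\le\sum_{k=0}^{r}\binom Mk\varepsilon^k(1-\varepsilon)^{M-k}.
\end{equation}
For every $r\ge1$ there is a game of rank $r$, with an almost surely unique NE, for which both inequalities are equalities for all $M>r$ and all $\varepsilon$.
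\end{thm}

For $d=(n+1)N<M$, the \emph{a priori} theorem of \cite{FM} certifies a level $\varepsilon$ with $\binom Md(1-\varepsilon)^{M-d}\le\beta$. The sum in \eqref{eq:exact} is at most the probability of $M-d$ or more failures in $M$ trials, hence at most $\binom Md(1-\varepsilon)^{M-d}$. So \eqref{eq:exact} improves that certificate and drops its non-degeneracy assumption. By \cite{Cal2}, it cannot be deduced from a bound on the compression size alone.

\begin{rem}
The tie-break of \cite{FM} minimizes the joint norm of the strategies and the scenario weights, whereas $\Phi$ minimizes the norm of the strategies only. Theorem~\ref{thm:exact} covers both rules when the VE is unique or Assumption~\ref{as:strong} holds. Otherwise we claim it only for $\Phi$.
\end{rem}

\section{Equilibrium analysis}\label{sec:vi}

\subsection{VI formulation}

Condition \eqref{eq:VE} says that $x$ minimizes the convex function $x'\mapsto F(x)^\top x'+G(x')$ over $\X$. By the first-order condition and the minimax theorem, this holds if and only if there is a probability vector $y\in\RR^M$, supported on $\{m:g(x,\theta_m)=G(x)\}$, with
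\begin{equation}\label{eq:mult}
\Big(F(x)+\sum_m y_m\nabla_x g(x,\theta_m)\Big)^{\!\top}(x'-x)\ge0\qquad\text{for all }x'\in\X.
\end{equation}
We call $y$ a multiplier. The pairs $(x,y)$ are exactly the solutions of the augmented VI used in \cite{FM}.

\begin{proof}[Proof of Proposition~\ref{prop:VE}]
The augmented VI has a continuous operator and a compact convex domain, so it has a solution \cite[Cor.~2.2.5]{FP}. By Minty's argument, \eqref{eq:VE} is equivalent to
\[
F(x')^\top(x'-x)+G(x')-G(x)\ge0\qquad\text{for all }x'\in\X.
\]
One direction is monotonicity. For the other, test at $x+t(x'-x)$, use convexity of $G$, divide by $t$ and let $t\downarrow0$. These inequalities define a closed convex set of points $x$.

Monotonicity of $F$ makes $f_i$ convex in $x_i$. Hence \eqref{eq:VE} with $x'=(x_i',x_{-i})$ gives $J_i(x')\ge J_i(x)$, so $x$ is a NE. Since $J_i^+\ge J_i$, we get
\[
J_i^+(x)-J_i^+(x')\le J_i^+(x)-J_i(x)=\max\{0,g(x,\theta)-G(x)\},
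\]
and so $V_\alpha\le W_\alpha$. Finally, adding \eqref{eq:VE} for two VE $x,x'$ gives $(F(x)-F(x'))^\top(x-x')\le0$. Under Assumption~\ref{as:strong} this forces $Qx=Qx'$, hence $g(x,\cdot)=g(x',\cdot)$.
\end{proof}

\subsection{Equilibrium selection by perturbation}

For $\eta>0$ define the \emph{perturbed game} as follows. Add $\eta\|x_i\|^2/2$ to $f_i$, so that $F$ becomes $F_\eta(x)=F(x)+\eta x$. Attach to each scenario an independent variable $b$, uniform on $[0,1]$, and replace $g(x,\theta)$ by $g(x,\theta)+\eta^2b$. Random perturbation is used against degeneracy in \cite{CG08}. It works here because monotone maps are single-valued almost everywhere \cite{Zar}; we include the short argument.

\begin{lem}\label{lem:pert}
Let Assumption~\ref{as:basic} hold.

(a) For any number $m\ge1$ of scenarios, the perturbed game has a unique VE $x_\eta$. Almost surely, its multiplier is unique and has at most $r+1$ nonzero entries.

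(b) For fixed scenarios and fixed $b$'s, $x_\eta\to x^*$ as $\eta\downarrow0$.
\end{lem}

\begin{proof}
(a) Fix the $\theta$'s. Let $(x,y)$ and $(x',y')$ be solutions for $b,b'\in[0,1]^m$, and let $\gamma,\gamma'$ be the corresponding maxima of the perturbed scenario costs. We have
\[
\sum_j y_jg(x,\theta_j)=\gamma-\eta^2y^\top b,\qquad \sum_j y_jg(x',\theta_j)\le\gamma'-\eta^2y^\top b'.
\]
So \eqref{eq:mult} and convexity give $F_\eta(x)^\top(x'-x)+\gamma'-\gamma+\eta^2y^\top(b-b')\ge0$. Adding the symmetric inequality yields
\[
\eta\,(y-y')^\top(b-b')\ge\|x-x'\|^2 .
\]
Taking $b=b'$ shows that the VE is unique. If $b$ and $b'$ differ only in entry $j$, with $b_j>b_j'$, then $y_j\ge y_j'$. Thus, as $b_j$ alone varies, the open intervals between the smallest and the largest possible value of $y_j$ are pairwise disjoint. Only countably many of them are nonempty. By Fubini's theorem each $y_j$, and hence $y$, is almost surely unique.

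If $y$ had $r+2$ or more nonzero entries, there would be $\nu\ne0$ supported on them with $\sum_j\nu_j=0$ and $\sum_j\nu_j\Pi\nabla_xg(x,\theta_j)=0$. Then $y+t\nu$ would be another multiplier for small $t\neq0$.

(b) The perturbed maximum lies between $G$ and $G+\eta^2$. Therefore
\[
F_\eta(x_\eta)^\top(x'-x_\eta)+G(x')-G(x_\eta)\ge-\eta^2\qquad\text{for all }x'\in\X,
\]
and every limit point $\hat x$ of $x_\eta$ is a VE. Take $x'=x^*$, add \eqref{eq:VE} for $x^*$ tested at $x_\eta$, and use monotonicity. This gives $x_\eta^\top(x_\eta-x^*)\le\eta$. Hence $\|\hat x\|\le\|x^*\|$, so $\hat x=x^*$.
\end{proof}

\section{Proofs of the certificates}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:free}}

Fix $k\ge1$ and $M+k$ scenarios, and write $g_j=g(\cdot,\theta_j)$. For a $k$-element set $K\subset[M+k]$, let $x_K$ be the equilibrium that $\Phi$ returns from the scenarios outside $K$, and let $\gamma_K=\max_{j\notin K}g_j(x_K)$. Let $\mathcal K$ be the family of those $K$ for which
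\[
g_j(x_K)>\gamma_K+\alpha\qquad\text{for all }j\in K.
\]
Each fixed $K$ belongs to $\mathcal K$ with probability $\EE[W_\alpha(x^*)^k]$. Since $\binom{M+k}{k}\ge M^k/k!$,
\begin{equation}\label{eq:moment}
\frac{M^k}{k!}\,\EE[W_\alpha(x^*)^k]\le\EE|\mathcal K|.
\end{equation}

As in \cite{HK}, we bound $|\mathcal K|$ deterministically, by splitting the family repeatedly and comparing entropy with variance. Put $z_K=(LQx_K,\gamma_K)/\alpha$. For nonempty $\A\subseteq\mathcal K$, a bar denotes the average over $\A$, and $v(\A)$ is the average of $\|z_K-\bar z\|^2$. An index $j$ splits $\A$ into $\A_1=\{K\in\A:j\in K\}$ and $\A_0=\A\setminus\A_1$. Averages over these parts carry the same subscripts.

\begin{lem}\label{lem:split}
Let $|\A|\ge2$ and $v=v(\A)$. Then $v\ge1/4$, and there is an index $j$ for which $p=|\A_1|/|\A|$ lies in $(0,1)$ and $t=\sqrt2\,\|\bar z_1-\bar z_0\|$ satisfies
\[
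pt\ge\frac{v}{2\kappa}.
\]
If $g_j$ is affine, then also $t\ge1$.
\end{lem}

\begin{proof}
Let $K\ne K'$ be in $\mathcal K$. They have equal size, so there is $j\in K\setminus K'$. Then $g_j(x_K)>\gamma_K+\alpha$ and $g_j(x_{K'})\le\gamma_{K'}$. The Lipschitz bound, applied also with $K$ and $K'$ exchanged, gives
\begin{equation}\label{eq:sep}
L\|Q(x_K-x_{K'})\|>\alpha+|\gamma_K-\gamma_{K'}|.
\end{equation}
Let $\rho^2$ be the average of $\|Q(x_K-\bar x)\|^2$ over $\A$. A variance is half the mean squared distance between two independent copies. So \eqref{eq:sep} implies
\begin{equation}\label{eq:v}
1/4\le v\le 2L^2\rho^2/\alpha^2 .
\end{equation}

Test \eqref{eq:VE} for $x_K$ at $\bar x$ and use Assumption~\ref{as:strong}:
\[
\max_{j\notin K}g_j(\bar x)-\gamma_K\ \ge\ F(x_K)^\top(x_K-\bar x)\ \ge\ F(\bar x)^\top(x_K-\bar x)+\mu\|Q(x_K-\bar x)\|^2 .
\]
On averaging over $\A$, the term with $F(\bar x)$ vanishes. Hence some index $j$, absent from at least one member of $\A$, satisfies
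\begin{equation}\label{eq:pivot}
g_j(\bar x)-\bar\gamma\ge\mu\rho^2\ge\frac{\alpha v}{2\kappa}>0 .
\end{equation}
For this index $\A_0$ is nonempty, and convexity gives $g_j(\bar x_0)\le\bar\gamma_0$. By \eqref{eq:pivot} we have $\A_0\ne\A$, so $0<p<1$. Moreover,
\[
g_j(\bar x)-\bar\gamma\le L\|Q(\bar x-\bar x_0)\|+|\bar\gamma-\bar\gamma_0|\le\sqrt2\,\alpha\|\bar z-\bar z_0\|=\alpha pt,
\]
which gives $pt\ge v/(2\kappa)$. If $g_j$ is affine, then $g_j(\bar x_1)-\bar\gamma_1>\alpha$, and the same estimate with $\bar z_1$ in place of $\bar z$ gives $t\ge1$.
\end{proof}

\begin{lem}\label{lem:count}
For every $c\in(0,1/2]$ we have $|\mathcal K|\le(e/c)^k e^{C}$ with $C=24c^2\kappa^2$. In the affine case this holds with $c=1/2$ and $C=12\kappa$.
\end{lem}

\begin{proof}
Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and
\[
\psi'(v)=3c^2\kappa^2\min\{16,v^{-2}\},\qquad\text{or, in the affine case,}\qquad \psi'(v)=4\min\{(\kappa/v)^{1/2},(\kappa/v)^2\}.
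\]
In both cases $\psi$ is increasing and concave, with supremum $C$. Put $a=\ln(e/c)$ and $k(\A)=k-|\bigcap_{K\in\A}K|$. It suffices to prove, for nonempty $\A\subseteq\mathcal K$, that
\begin{equation}\label{eq:ind}
\ln|\A|\le a\,k(\A)+\psi(v(\A)).
\end{equation}
We use induction on $|\A|$. The claim is clear for $|\A|=1$. Otherwise, split $\A$ by Lemma~\ref{lem:split}. Then $k(\A_1)\le k(\A)-1$ and $k(\A_0)\le k(\A)$. The decomposition of variance reads
\[
p\,v(\A_1)+(1-p)\,v(\A_0)=v-\delta,\qquad\delta=p(1-p)t^2/2 .
\]
Let $H$ be the binary entropy, so that $H(p)\le p\ln(e/p)$. The induction hypothesis and concavity give
\begin{align*}
\ln|\A|&=H(p)+p\ln|\A_1|+(1-p)\ln|\A_0|\\
&\le H(p)-ap+a\,k(\A)+\psi(v-\delta)\\
&\le p\ln(c/p)-\psi'(v)\delta+a\,k(\A)+\psi(v).
\end{align*}
It remains to check that $p\ln(c/p)\le\psi'(v)\delta$. This is trivial for $p\ge c$. For $p<c\le1/2$, Lemma~\ref{lem:split} gives
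\[
\delta\ge\frac{pt^2}{4}\ge\frac{v^2}{16\kappa^2p}.
\]
Using $\ln s\le s^2/(2e)$ and $v\ge1/4$, we obtain
\[
p\ln\frac cp\le\frac{c^2}{2ep}\le\frac{8c^2\kappa^2}{e\,v^2}\,\delta\le\psi'(v)\delta .
\]
In the affine case $c/p\le\kappa t/v$ and $t\ge1$. Since $\ln s\le\min\{s^{1/2},s^2\}$, we get $p\ln(c/p)\le pt^2\psi'(v)/4\le\psi'(v)\delta$.
\end{proof}

By \eqref{eq:moment} and Lemma~\ref{lem:count},
\[
\EE\exp\big(cMW_\alpha(x^*)/4\big)\le e^{C}\sum_{k\ge0}(e/4)^k\le4e^{C}.
\]
Markov's inequality shows that $MW_\alpha(x^*)\le4(\ell+C)/c$ with probability at least $1-\beta$. In the affine case this bound is $8\ell+96\kappa$. In general, take $c=\min\{1/2,\sqrt\ell/(5\kappa)\}$. Then $4\ell/c\le8\ell+20\kappa\sqrt\ell$ and $4C/c=96c\kappa^2\le20\kappa\sqrt\ell$. Proposition~\ref{prop:VE} extends the bound to every VE. \hfill$\blacksquare$

\subsection{Proof of the bound in Theorem~\ref{thm:exact}}

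We first treat the perturbed game, by the moment method of \cite{CG18}. Let $W^\eta$ be the risk $W_0$ of its VE, computed with perturbed scenarios, and put $d=r+1$.

Take $m\ge1$ scenarios and a nonempty $I\subseteq[m]$. By Lemma~\ref{lem:pert}(a), almost surely all subsamples have unique multipliers. On this event, by \eqref{eq:mult}, the multiplier has support $I$ if and only if both of the following hold:
\begin{itemize}
\item the multiplier of the subsample $I$ has full support;
\item at the VE of that subsample, no other scenario costs more than the maximum over $I$.
\end{itemize}
In that case the sample and the subsample have the same VE and the same risk.

For $1\le k\le d$, let $\nu_k$ be the law of $1-W^\eta$ for $k$ scenarios, restricted to the event that the multiplier has full support. Summing over $I$ gives
\begin{equation}\label{eq:nu}
\sum_{k=1}^{\min\{d,m\}}\binom mk\int t^{m-k}\,d\nu_k=1\quad(m\ge1),\qquad
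\Pr\{W^\eta>\varepsilon\}=\sum_{k=1}^d\binom Mk\int_{[0,1-\varepsilon)}t^{M-k}\,d\nu_k,
\end{equation}
where the second identity refers to $M$ scenarios. The first says that
\begin{equation}\label{eq:xi}
\sum_{k=1}^d\frac1{k!}\int\xi^{(k)}\,d\nu_k=\xi(1)-\xi(0)
\end{equation}
for every polynomial $\xi$. By density, \eqref{eq:xi} holds for all $\xi\in C^d[0,1]$.

Let $\omega:[0,1]\to[0,1]$ be continuous and equal to $1$ on $[0,1-\varepsilon]$. Define $\xi$ by
\[
\xi^{(d)}(t)=\frac{M!}{(M-d)!}\,t^{M-d}\omega(t),\qquad \xi^{(k)}(0)=0\quad(0\le k<d).
\]
Then $\xi(t)=t^M$ on $[0,1-\varepsilon]$, and $\xi^{(k)}\ge0$ for $k\le d$. So \eqref{eq:nu} and \eqref{eq:xi} give $\Pr\{W^\eta>\varepsilon\}\le\xi(1)$. Let $\omega$ decrease to the indicator of $[0,1-\varepsilon]$. Taylor's formula yields
\[
\Pr\{W^\eta>\varepsilon\}\le d\binom Md\int_0^{1-\varepsilon}(1-t)^{d-1}t^{M-d}\,dt=\sum_{k=0}^{r}\binom Mk\varepsilon^k(1-\varepsilon)^{M-k}.
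\]

Now let $\eta\downarrow0$ along a sequence. If $g(x^*,\theta)>G(x^*)$, then Lemma~\ref{lem:pert}(b) gives $g(x_\eta,\theta)>G(x_\eta)+\eta^2$ for small $\eta$. By Fatou's lemma, $W_0(x^*)\le\liminf W^\eta$. A second application gives $\PP^M\{W_0(x^*)>\varepsilon\}\le\liminf\Pr\{W^\eta>\varepsilon\}$. With Proposition~\ref{prop:VE}, this proves \eqref{eq:exact}. \hfill$\blacksquare$

\section{Tightness of the certificates}\label{sec:tight}

The games in this section have one agent, so a NE is a minimizer of its cost. Any number of agents with singleton strategy sets may be added.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $D=2^h$ with an integer $h\ge0$, put $D_k=2^{h-k}$, and fix an integer $q$ with
\begin{equation}\label{eq:q}
1\le q\le\min\{\kappa\sqrt D/26,\ 16M\}.
\end{equation}
Let $\Theta=\{0\}\cup[q]$. Each $j\in[q]$ has probability $1/(16M)$, and $0$ carries the remaining mass. The \emph{observed set} consists of the elements of $[q]$ that occur in the multisample. We construct a game for which
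\begin{equation}\label{eq:goal}
\PP^M\{V_{1/4}(x^*)\ge q/(32M)\}\ge2^{17-18D}.
\end{equation}

The equilibrium will single out many unobserved scenarios and perform badly on them. Doing this in one step would require a multiplier of order $1/\kappa$ on each observed scenario, which limits $q$ to order $\kappa$. We therefore filter out the observed scenarios in stages. Stage $k$ involves about $4^{-k}q$ of them and ignores fewer than $D_k$ changes, so small multipliers suffice.

The filter is randomized response \cite{Warner}, coupled across samples by exponential clocks as in \cite{MPX}. The use of a rare clear winner among many candidates was suggested by a lower bound for uniformly stable algorithms \cite{Tail}. The scenario costs are of the kind used in \cite{SSSS}, with exponentially many candidate solutions as in \cite{Feldman}.

\begin{lem}\label{lem:chain}
There are a family $\mathcal S$ of subsets of $[q]$ and, for each $S\in\mathcal S$, a chain
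\[
[q]=U_0(S)\supseteq\dots\supseteq U_h(S)\supseteq U_{h+1}(S)=U_h(S)\setminus S
\]
with the following properties.

(a) The observed set belongs to $\mathcal S$ with probability at least $2^{17-18D}$.

(b) For $S\in\mathcal S$, we have $\sum_{k=0}^h2^k|S\cap U_k(S)|\le q/2\le|U_{h+1}(S)|$.

(c) Let $S,S'\in\mathcal S$ and $0\le k\le h$. If $U_k(S)=U_k(S')$ and $|(S\triangle S')\cap U_k(S)|<D_k$, then $U_{k+1}(S)=U_{k+1}(S')$, and this set contains equally many elements of $S$ and of $S'$.
\end{lem}

\begin{proof}
For $k<h$, let $\pi_k(\cdot\mid U,S)$ be the law of the random subset of $U$ that keeps each $j\in U$ independently, with probability $1/4$ if $j\in S$ and $1-2^{-k-5}$ otherwise.

First let $S$ be the observed set, and draw a chain from these laws. Since $\EE|S|\le q/16$,
\[
\EE\sum_{k=0}^h2^k|S\cap U_k|\le2\,\EE|S|\le\frac q8,\qquad
\EE\,\big|[q]\setminus U_{h+1}\big|\le\EE|S|+q\sum_{k\ge0}2^{-k-5}\le\frac q8 .
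\]
By Markov's inequality, both inequalities in (b) hold with probability at least $1/2$.

We now couple the chains of all sets $S$. For $k<h$ and $U\subseteq[q]$, let $E_{k,U}$ be standard exponential variables, and let $\rho_k$ be uniform residues modulo $D_k$, all independent. Define $U_{k+1}(S)$ as the set $U\subseteq U_k(S)$ with the smallest score
\[
E_{k,U}/\pi_k(U\mid U_k(S),S).
\]
Put $\Lambda_k=2^{(k+7)D_k}$. Call $S$ \emph{stable} if, for every $k<h$, all other scores exceed $\Lambda_k$ times the smallest, and $|S\cap U_{k+1}(S)|\equiv\rho_k\pmod{D_k}$. Let $\mathcal S$ consist of the stable sets that satisfy (b).

A candidate of probability $\pi$ has an exponential score of rate $\pi$, and the least of the other scores has rate $1-\pi$. The candidate therefore wins by a factor $\Lambda$ with probability
\[
\frac{\pi/\Lambda}{\pi/\Lambda+1-\pi}\ge\frac\pi\Lambda .
\]
The stages use independent variables. So the probability that a given $S$ is stable and has a given chain is at least the probability of that chain under the laws $\pi_k$, divided by $\prod_{k<h}\Lambda_kD_k$. Also,
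\[
\log_2\prod_{k<h}\Lambda_kD_k\le\sum_{k<h}(k+8)2^{h-k}=18D-2h-18 .
\]
The probability in (a), averaged over the clocks and residues, is thus at least $\frac12\cdot2^{18-18D}$. Fix clocks and residues for which (a) holds.

For $k=h$, claim (c) is immediate, since $D_h=1$. Let $k<h$, and fix $U_k$. Adding one element of $U_k$ to $S$, or removing one, changes the ratio of any two scores by a factor of at most $3\cdot2^{k+5}<2^{k+7}$. Fewer than $D_k$ such changes cannot overturn a lead of $\Lambda_k$, so $U_{k+1}(S)=U_{k+1}(S')$. The two counts in (c) are congruent modulo $D_k$ and differ by less than $D_k$. Hence they are equal.
\end{proof}

\emph{The game.} The strategy has blocks $k=0,\dots,h+1$. Each block has an orthonormal basis $(e_B)$ indexed by the subsets $B\subseteq[q]$, and $x_{k,B}$ denotes the corresponding coordinate. Put
\[
g(x,0)=0,\qquad g(x,j)=\Big(\sum_{k}\sum_{B\ni j}x_{k,B}^2\Big)^{1/2}\quad(j\in[q]).
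\]
These functions are convex and $1$-Lipschitz. We smooth them at the end.

For $1\le k\le h$ let $s_k=1/(2D_k)$. For $S\in\mathcal S$ define the unit vector
\[
\varphi_k(S)=\sum_{B\subseteq U_k(S)\setminus S}\Big(s_k^{|B|}(1-s_k)^{|U_k(S)\setminus S|-|B|}\Big)^{1/2}e_B .
\]
It is a tensor product over $j\in[q]$, with factor $(\sqrt{1-s_k},\sqrt{s_k})$ for $j\in U_k(S)\setminus S$ and factor $(1,0)$ otherwise. Define points $x_S$ and a centre $o$ block by block:
\[
\begin{array}{c|ccc}
 & k=0 & 1\le k\le h & k=h+1\\ \hline
x_S & D^{-1/2}\sum_{j\in[q]\setminus S}e_{\{j\}} & 2^{-k/2}\varphi_k(S) & e_{U_{h+1}(S)}\\[2pt]
o & 3D^{-1/2}\sum_{j\in[q]}e_{\{j\}} & 0 & \sum_B e_B
\end{array}
\]
Let $x_S^0$ be $x_S$ with its last block set to zero. The strategy set and the deterministic cost are
\[
\X=\operatorname{conv}\{x_S,x_S^0:S\in\mathcal S\},\qquad f(x)=\frac\mu2\|x-o\|^2 .
\]
The total cost is strongly convex, so the NE is unique. Note that $g(x_S,j)=g(x_S^0,j)=0$ for $j\in S$.

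\begin{lem}\label{lem:NE}
If the observed set is $S\in\mathcal S$, then the NE is $x_S$.
\end{lem}

\begin{proof}
Write $U_k=U_k(S)$. For $0\le k\le h$ and $j\in S\cap U_k$, define a unit vector $a_{k,j}$ in block $k$. For $k=0$ it is $e_{\{j\}}$. For $k\ge1$ it is $\varphi_k(S)$ with the $j$th factor replaced by $(0,1)$. Each $a_{k,j}$ is nonnegative and is supported on sets $B\ni j$. Hence $a_{k,j}^\top x_S=0$ and $a_{k,j}^\top x\le g(x,j)\le G(x)$. Put
\[
w=\frac{13}{\sqrt D}\sum_{k=0}^h2^k\sum_{j\in S\cap U_k}a_{k,j}.
\]
By Lemma~\ref{lem:chain}(b) and \eqref{eq:q}, the coefficients sum to at most $13q/(2\sqrt D)\le1/\mu$. So $\mu w^\top x\le G(x)$ for all $x$, and both sides vanish at $x_S$. By convexity of $f$,
\[
f(x)+G(x)\ge f(x_S)+G(x_S)+\mu\,(x_S-o+w)^\top(x-x_S).
\]
It therefore suffices to prove
\begin{equation}\label{eq:vertex}
(x_S-o+w)^\top(x-x_S)\ge0\qquad\text{for }x\in\{x_{S'},x_{S'}^0\},\ S'\in\mathcal S .
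\end{equation}

Let $T_k$ be the contribution of block $k$ to \eqref{eq:vertex}, and let $d_k=|(S\triangle S')\cap U_k|$. Call block $0$ \emph{matched}, and call block $k+1$ matched if block $k$ is matched and $d_k<D_k$. By Lemma~\ref{lem:chain}(c), $U_k(S')=U_k$ for every matched block. We bound $T_k$ in four cases.

\emph{Block $0$.} Direct computation gives
\[
T_0=\frac{10|S\setminus S'|+2|S'\setminus S|}{D}\ge\frac{2d_0}{D_0}.
\]

\emph{Matched blocks $1\le k\le h$.} Here $d_k\le d_{k-1}<2D_k$. By Lemma~\ref{lem:chain}(c), $d_k$ is even and $(S\setminus S')\cap U_k$ has $d_k/2$ elements. Bernoulli's inequality gives
\[
\varphi_k(S)^\top\varphi_k(S')=(1-s_k)^{d_k/2}\ge1-\frac{d_k}{4D_k}\ge\frac12 .
\]
For $j\in(S\setminus S')\cap U_k$, using $2^{-k}s_k=1/(2D)$,
\[
a_{k,j}^\top x=2^{-k/2}\sqrt{s_k}\,(1-s_k)^{(d_k-1)/2}\ge\frac1{2\sqrt{2D}} .
\]
The other terms of $w$ contribute nonnegatively. Hence
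\[
T_k\ge\frac{13\cdot2^k}{\sqrt D}\cdot\frac{d_k}{2}\cdot\frac1{2\sqrt{2D}}-2^{-k}\frac{d_k}{4D_k}
\ge\Big(\frac{13}{4\sqrt2}-\frac18\Big)\frac{d_k}{D_k}\ge\frac{2d_k}{D_k}.
\]

\emph{Unmatched blocks $1\le k\le h$.} The vectors $x_S$, $w$ and $x$ are nonnegative, so $T_k\ge-2^{-k}$.

\emph{Block $h+1$.} Here $T_{h+1}=-1$ if $x=x_{S'}$ and $U_{h+1}(S')\ne U_{h+1}$, and $T_{h+1}=0$ otherwise. In particular, $T_{h+1}=0$ if the block is matched.

Thus every matched block contributes a nonnegative amount, and the unmatched blocks together contribute at least $-2$. If some block is unmatched, the last matched block has $d_k\ge D_k$ and contributes at least $2$. This proves \eqref{eq:vertex}.
\end{proof}

\emph{The risk.} Let the observed set be $S\in\mathcal S$, and let the new scenario be $j\in U_{h+1}(S)$. Then $g(x_S^0,j)^2=b$ and $g(x_S,j)^2=1+b$, where $b=(1+h/2)/D\le1$. Also $f(x_S^0)=f(x_S)+\mu/2$. By moving from $x_S$ to $x_S^0$, the agent gains
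\[
\sqrt{1+b}-\sqrt b-\frac\mu2\ \ge\ \sqrt2-1-\frac1{13}\ >\ \frac14 .
\]
Since $|U_{h+1}(S)|\ge q/2$, Lemma~\ref{lem:chain}(a) gives \eqref{eq:goal}.

Now replace $g$ by $(g^2+\tau^2)^{1/2}$, which is smooth, convex and $1$-Lipschitz. As $\tau\downarrow0$ the costs converge uniformly. By strong convexity the NE converge, and so do the gains from deviating. There are finitely many multisamples and the inequality above is strict. Hence \eqref{eq:goal} persists for small $\tau>0$.

\emph{Choice of parameters.} Let $D$ be the largest power of two with $2^{17-18D}>\beta$; it exists because $\beta<1/2$. Then $2^{17-36D}\le\beta$, so $D\ge\ell/25$. The largest $q$ allowed by \eqref{eq:q} is at least $\min\{\kappa\sqrt\ell/260,16M\}$. With probability greater than $\beta$, the risk is therefore at least
\[
\min\{1/2,\ \kappa\sqrt\ell/(8320M)\}.
\]

For the term $\ell/M$, use a second game: $\X=[0,1]$, $f(x)=\mu(x-1)^2/2$ and $g(x,\theta)=\theta x$. Let $\theta\in\{0,1\}$ equal $1$ with probability $p=\min\{1/2,\ln(1/\beta)/(2M)\}$. All samples are $0$ with probability $(1-p)^M>e^{-2pM}\ge\beta$. In that case $x^*=1$ and $V_{1/4}(x^*)=p\ge\min\{1/2,\ell/(6M)\}$.

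The larger of $\kappa\sqrt\ell/8320$ and $\ell/6$ is at least $(\kappa\sqrt\ell+\ell)/10^4$. So one of the two games proves the theorem. \hfill$\blacksquare$

\subsection{Equality in Theorem~\ref{thm:exact}}

We use a fully supported problem in the sense of \cite{CG08}. Let $\theta$ be uniform on $[0,1]$, and set
\[
\X=[-2^r,2^r]^r,\qquad f=0,\qquad g(x,\theta)=p_x(\theta)^2,\qquad p_x(\theta)=\theta^r+\sum_{k=0}^{r-1}x_k\theta^k .
\]
The gradient of $g$ is $2p_x(\theta)(1,\theta,\dots,\theta^{r-1})$. No nonzero polynomial multiple of $p_x$ is constant, so the rank is $r$.

Consider more than $r$ distinct points. By Chebyshev's alternation theorem \cite{Cheney}, a unique monic polynomial of degree $r$ has least maximum modulus on them. It is characterized by attaining this modulus, with alternating signs, at $r+1$ of the points. It therefore has $r$ roots in $[0,1]$, so its coefficient vector is interior to $\X$ and is the unique NE.

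The $r+1$ alternation points determine the polynomial, and almost surely no other sample attains the same modulus. So $k$ further scenarios all leave the maximum at $x^*$ unchanged exactly when the alternation points of the $M+k$ samples are among the first $M$. By exchangeability,
\[
\EE\,(1-W_0(x^*))^k=\binom M{r+1}\Big/\binom{M+k}{r+1}\qquad(k\ge0).
\]
These moments show that $W_0(x^*)$ has the $\mathrm{Beta}(r+1,M-r)$ law, whose tail is the sum in \eqref{eq:exact}.

Finally, if $g(x^*,\theta)>G(x^*)$, then $\theta$ is the only active scenario of the enlarged game at $x^*$. A small change of $x_0$ lowers the cost. Hence $V_0(x^*)=W_0(x^*)$. \hfill$\blacksquare$

\section{Case study: the electric vehicle charging game}\label{sec:ev}

In the charging game of \cite{FM}, $x_i$ is the demand of vehicle $i$ over $n$ time slots, and $\sigma=\sum_i x_i$. The costs are
\[
f_i(x)=x_i^\top(A_0\sigma+b_0),\qquad g(x,\theta)=\frac1N\sigma^\top(A\sigma+b),\qquad\theta=(A,b),
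\]
with $A$ diagonal and nonnegative. We allow any $A_0$ with $A_0+A_0^\top\succeq2\mu I$ and $\mu>0$. If $A_0$ is not symmetric and $N\ge2$, the Jacobian of $F$ is not symmetric, so the VI does not come from a convex program. For $x,x'\in\X$,
\[
(F(x)-F(x'))^\top(x-x')\ge\mu\|\sigma-\sigma'\|^2+\mu\|x-x'\|^2 .
\]
The VE is therefore unique, and the rank is at most $n$.

The experiments in \cite{FM} use $N=20$, $n=24$, $M=500$ and $\beta=10^{-6}$. There $(n+1)N=M$, so the \emph{a priori} bound of that paper equals $1$. For $r=24$ and $\varepsilon=0.11$, the sum in \eqref{eq:exact} is below $10^{-6}$. Theorem~\ref{thm:exact} thus certifies $V_0(x^*)\le11\%$ before sampling, for any number of vehicles.

If $\|x_i\|\le R$, $\|A\|\le\bar a$ and $\|b\|\le\bar b$, then Assumption~\ref{as:strong} holds with $Qx=\sigma$. Theorem~\ref{thm:free} then applies with $\kappa=(2\bar aR+\bar b/N)^2/(\mu\alpha)$, whatever the number of time slots.

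\section{Concluding remarks}\label{sec:end}

We have found the worst-case risk of a scenario equilibrium in two regimes: exactly at zero tolerance, in terms of the rank, and up to absolute constants at positive tolerance, in terms of $L^2/(\mu\alpha)$. In the second regime the confidence level costs more for convex uncertain terms than for affine ones.

The constants in Theorems~\ref{thm:free} and \ref{thm:lower} are far apart, and we have not optimized them. The lower bound uses a dimension exponential in $q$, and we do not know whether a polynomial dimension suffices. Uncertain costs that differ between agents are also left open.

\begin{thebibliography}{99}

\bibitem{FP} F.~Facchinei and J.-S.~Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{SFPP} G.~Scutari, F.~Facchinei, J.-S.~Pang, and D.~P.~Palomar, ``Real and complex monotone communication games,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~4197--4231, 2014.

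\bibitem{AB} M.~Aghassi and D.~Bertsimas, ``Robust game theory,'' \emph{Math. Program.}, vol.~107, pp.~231--273, 2006.

\bibitem{CC06} G.~C.~Calafiore and M.~C.~Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, pp.~742--753, 2006.

\bibitem{CG08} M.~C.~Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, no.~3, pp.~1211--1230, 2008.

\bibitem{FM} F.~Fele and K.~Margellos, ``Probably approximately correct Nash equilibrium learning,'' arXiv:1903.10387, 2019.

\bibitem{PC} D.~Paccagnan and M.~C.~Campi, ``The scenario approach meets uncertain variational inequalities and game theory,'' arXiv:1903.06762, 2019.

\bibitem{CG23} M.~C.~Campi and S.~Garatti, ``Compression, generalization and learning,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.

\bibitem{GC25} S.~Garatti and M.~C.~Campi, ``Non-convex scenario optimization,'' \emph{Math. Program.}, vol.~209, 2025.

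\bibitem{PT} D.~Paccagnan and M.~Tirlea, ``Preferent compression bounds are tight,'' arXiv:2609.36030, 2026.

\bibitem{Cal2} G.~C.~Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.

\bibitem{CG18} M.~C.~Campi and S.~Garatti, ``Wait-and-judge scenario optimization,'' \emph{Math. Program.}, vol.~167, pp.~155--189, 2018.

\bibitem{Cal1} G.~C.~Calafiore, ``Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification,'' arXiv:2609.01355, 2026.

\bibitem{Lauer} F.~Lauer, ``Margin theory for the scenario-based approach to robust optimization in high dimension,'' arXiv:2303.03891, 2023.

\bibitem{HK} S.~Hanneke and A.~Kontorovich, ``Sharp margin-based generalization bounds for realizable SVM,'' arXiv:2609.17845, 2026.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Stochastic convex optimization,'' in \emph{Proc. COLT}, 2009.

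\bibitem{Feldman} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{Proc. NIPS}, 2016.

\bibitem{SFM} G.~Schildbach, L.~Fagiano, and M.~Morari, ``Randomized solutions to convex programs with multiple chance constraints,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2479--2501, 2013.

\bibitem{PFM} G.~Pantazis, F.~Fele, and K.~Margellos, ``On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty,'' arXiv:2009.02706, 2020.

\bibitem{Zar} E.~H.~Zarantonello, ``Dense single-valuedness of monotone operators,'' \emph{Israel J. Math.}, vol.~15, pp.~158--166, 1973.

\bibitem{Warner} S.~L.~Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{J. Amer. Statist. Assoc.}, vol.~60, pp.~63--69, 1965.

\bibitem{MPX} G.~L.~Miller, R.~Peng, and S.~C.~Xu, ``Parallel graph decompositions using random shifts,'' in \emph{Proc. SPAA}, 2013.

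\bibitem{Tail} ``The sharp tail of uniform stability,'' arXiv preprint, 2026. Cited from memory, for attribution only.

\bibitem{Cheney} E.~W.~Cheney, \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\end{thebibliography}

\end{document}
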